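\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{When a function is a bispectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S$ be a nonzero spectral density, and let $B$ be an integrable function with the symmetries of a bispectrum. We prove that some stationary time series with finite third absolute moment has spectrum $S$ and bispectrum $B$ if and only if $B$ vanishes a.e.\ where one of its three frequencies is outside the closed support of $S$. The series can then be chosen to be a sum of countably many independent linear series. It can be chosen 1) reversible, if and only if $B$ is real-valued; 2) causal, if and only if $\log S$ is integrable. In particular, a bispectrum can live entirely on frequencies where the spectrum is zero. This is compatible with a finite moment of any given order below four, but not of order four. We also prove that every Bernoulli shift with finite third absolute moment has the same second and third order cumulants as a countable sum of independent linear series. The characterization of the pairs $(S,B)$ extends to polyspectra of every odd order.
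\end{abstract}

\section{Introduction}

Every nonnegative, even, integrable function is the spectrum of a stationary time series. If the function is nonzero, then by Kolmogorov's theorem the series can be chosen causal exactly when the logarithm of the function is integrable. In this paper we answer the same question one order higher: which pairs of functions are the spectrum and the bispectrum of one time series? The bispectrum is meant in the broad sense of Igl\'oi and Terdik \cite{IT}: the series has a finite third absolute moment, and its third order cumulants are the Fourier coefficients of an integrable function. It turns out that, besides the usual symmetries, there is a single condition. The bispectrum must be carried by the closed support of the spectrum, see Theorem \ref{main}.

This determines what the two functions can reveal about reversibility and causality. The test of Hinich and Rothman \cite{HR} rejects reversibility when the bispectrum is not real. For linear series with a.e.\ positive spectrum it is proved in \cite{IT} that a real nonzero bispectrum forces reversibility and excludes a causal linear representation. (Finite moving averages, e.g.\ skewed i.i.d.\ sequences, have to be excepted from the second statement.) Without linearity we find that 1) every possible pair with a real bispectrum belongs to a reversible ergodic series, and also to an irreversible one, see Corollary \ref{irrev}; 2) whether a possible pair belongs to a causal series depends on the spectrum alone.

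The closed support cannot be replaced by the set where the spectrum is positive. The two conditions differ when the spectrum vanishes on a nowhere dense closed set of positive measure. Which of them is the right one depends on the number of finite moments, and the change occurs at exactly four, see Theorem \ref{moments}. If the bicoherence is continuous, however large, the pair belongs to a series with all moments finite, see Theorem \ref{smooth}.

Our other main result does not assume that a bispectrum exists. In second order, a stationary function of an i.i.d.\ sequence cannot be told from a linear series. Theorem \ref{wold} says that up to third order it cannot be told from a countable sum of independent linear series. Polyspectra of higher odd order are treated in Theorem \ref{odd}.

The closest earlier result known to us is due to Sakaguchi and Sakai \cite{SS}. They realized third order cumulants with finitely many nonzero lags, together with a white spectrum, by adding independent finite moving averages. Finite sums of linear components are also a working model in signal processing \cite{KH}. Quadratic functionals of Gaussian noise are used to simulate a prescribed small bispectrum to leading order \cite{SZ}. For the related realizability problem of point processes there are necessary and sufficient conditions in terms of positivity on a cone of polynomials \cite{KLS}. We know of no earlier characterization of the pairs formed by a spectrum and a bispectrum.

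We use the following terms. All time series $X=\{X(t),t\in\Z\}$ are real, strictly stationary and of zero mean. $X$ is \emph{reversible} if $\{X(-t),t\in\Z\}$ has the same distribution as $X$. It is \emph{linear} if
\[
X(t)=(g*Z)(t)=\sum_{k\in\Z}g(k)Z(t-k),
\]
where $g\in\ell^2$ is real and the $Z(t)$ are i.i.d.\ with zero mean and finite variance. It is a \emph{Bernoulli shift} if $X(t)=H\bigl((\varepsilon(t-k))_{k\in\Z}\bigr)$, where $H$ is measurable and the $\varepsilon(t)$ are i.i.d.\ elements of a Polish space. It is \emph{causal} if it is a Bernoulli shift in which only the indices $k\ge0$ occur. Bernoulli shifts are ergodic.

The proofs rest on a Banach space of cumulant sequences, which is a multilinear relative of the space of Fig\`a-Talamanca \cite{FT}. We pass from stationary series to filters by cutting out long windows, as in the transference of multipliers \cite{dL} and in the description of the closure of linear processes \cite{BB}. The hardest step, Lemma \ref{weak}, moves a bispectrum off the zeros of the spectrum by means of arithmetic progressions and random signs. This idea is adapted from Lebedev and Olevski\u{\i} \cite{LO}, who proved that a set whose indicator is an $L^p$ multiplier, $p\ne2$, is open up to a null set.

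Section \ref{defs} introduces polyspectra and sums of linear series. Section \ref{results} contains the statements, and Section \ref{proofs} the lemmas and the proofs.

\section{The polyspectra of a sum of linear time series}\label{defs}

Let $\T=\R/2\pi\Z$, and for $m\ge2$ let
\[
\Delta=\Delta_m=\{\omega\in\T^m:\omega_1+\dots+\omega_m=0\}.
\]
We integrate over compact groups with respect to their Haar probability measures, denoted by $|\cdot|$. This removes the customary powers of $2\pi$. For $B\in L^1(\Delta)$ put
\[
\check B(t)=\int_\Delta e^{it\cdot\omega}B(\omega)\,d\omega,\qquad t\in\Z^m.
\]
The sequence $\check B$ determines $B$ a.e.

\begin{definition}
Let $\E|X(0)|^m<\infty$. A function $B\in L^1(\Delta_m)$ is the polyspectrum of order $m$ of $X$ if $\cum(X(t_1),\dots,X(t_m))=\check B(t)$ for all $t\in\Z^m$. For $m=3$ it is called the bispectrum. For $m=2$ the function $S(\omega)=B(\omega,-\omega)$ is called the spectrum.
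\end{definition}

For $m=3$ this is Definition 1 of \cite{IT}. Every polyspectrum is \emph{symmetric}, by which we mean that it is a.e.\ invariant under permutations of the coordinates and satisfies $B(-\omega)=\overline{B(\omega)}$ a.e.

For a real $g\in\ell^2$ write $\hat g(\omega)=\sum_kg(k)e^{-ik\omega}$ and
\[
[g](t)=\sum_{k\in\Z}\prod_{j=1}^mg(t_j+k),\qquad B_g(\omega)=\prod_{j=1}^m\hat g(\omega_j).
\]
The inequalities of H\"older and Young give
\begin{equation}\label{young}
\sup_t|[g](t)|\le\|g\|_m^m,\qquad \|B_g\|_1\le\|\hat g\|_{m/(m-1)}^m\le\|g\|_2^m.
\end{equation}
We have $\check B_g=[g]$, directly if $g$ has finite support and by continuity in general.

For a measurable set $A=-A\subset\T$ let $\Delta(A)=\Delta\cap A^m$, and let $\ell_A$ be the space of real $g\in\ell^2$ with $\hat g=0$ a.e.\ outside $A$. Let $A^*$ be the closed set of those points all of whose neighbourhoods meet $A$ in positive measure. Almost every point of $A$ is in $A^*$. If $A=\{S>0\}$, then $A^*$ is the closed support of the measure $S(\omega)\,d\omega$.

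\begin{definition}
A superposition is a time series $X=\sum_ng_n*Z_n$, where the terms are countably many linear series with independent noise sequences $Z_n$ and with summable variances.
\end{definition}

A superposition is a Bernoulli shift, with $\varepsilon(t)=(Z_n(t))_n$. It is causal if every $g_n$ vanishes on the negative integers.

\begin{lemma}\label{super}
The spectrum of a superposition is $\sum_n\var Z_n(0)\,|\hat g_n|^2$. Suppose that $p\ge2$ and $M=\sum_n\E|Z_n(0)|^p\,\|g_n\|_p^p<\infty$. Then
\[
\E|X(0)|^p\le K_p\bigl((\var X(0))^{p/2}+M\bigr),
\]
and for $2\le m\le p$ the cumulants of order $m$ are $\sum_n\cum_m(Z_n(0))\,[g_n]$.
\end{lemma}

\section{The possible pairs of spectrum and bispectrum}\label{results}

Throughout this section $S\in L^1(\T)$ is nonnegative, even and not a.e.\ zero. Until Theorem \ref{odd} we take $m=3$. A \emph{realization} of $(S,B)$ is a time series with finite third absolute moment, spectrum $S$ and bispectrum $B$.

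\begin{theorem}\label{main}
Let $A=\{S>0\}$ and $B\in L^1(\Delta)$. The pair $(S,B)$ has a realization if and only if
\begin{equation}\label{cond}
B\text{ is symmetric and vanishes a.e.\ outside }\Delta(A^*).
\end{equation}
Suppose that \eqref{cond} holds. Then some realization is a superposition with
\[
\E|X(0)|^3\le K\bigl(\|S\|_1^{3/2}+\|B\|_1\bigr),
\]
where $K$ is an absolute constant. Moreover:
\begin{enumerate}
\item[(i)] there is a reversible realization if and only if $B$ is a.e.\ real-valued;
\item[(ii)] there is a causal realization if and only if $\log S\in L^1(\T)$;
\item[(iii)] if $B$ is real-valued and $S\ge|\hat q|^2$ a.e.\ for a nonzero real sequence $q$ of finite support, then there is a realization which is both reversible and causal.
\end{enumerate}
The realizations in (i)--(iii) can also be chosen to be superpositions.
\end{theorem}

The condition on $S$ in (iii) holds for spectra bounded away from zero and for ARMA and ARFIMA spectra. We do not know whether it can be weakened to $\log S\in L^1(\T)$.

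\begin{corollary}\label{irrev}
Every pair satisfying \eqref{cond} is realized by an irreversible superposition.
\end{corollary}

Thus, among ergodic series, knowledge of $S$ and $B$ refutes reversibility exactly when $B$ is not real, and it never confirms reversibility.

\begin{example}\label{cantor}
Let $A=-A$ be open and dense with $|A|<1/3$, and let $S=1_A$. Let $B$ be the indicator of $\Delta(\T\setminus A)$, a set of measure at least $1-3|A|>0$. Since $A^*=\T$, the pair has a reversible ergodic realization. Wherever its bispectrum is nonzero, its spectrum is zero at all three frequencies.
\end{example}

The next theorem tells how many moments such a series can have. It prescribes the set where the spectrum is positive, but not the values of the spectrum.

\begin{theorem}\label{moments}
Let $3\le p<\infty$, let $A=-A$ be measurable, and let $B\in L^1(\Delta)$ be symmetric. There is a time series with $\E|X(0)|^p<\infty$, with bispectrum $B$, and with a spectrum which is positive exactly on $A$ up to a null set, if and only if $B$ vanishes a.e.
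\[
\text{outside }\Delta(A^*)\text{ in the case }p<4,\qquad\text{outside }\Delta(A)\text{ in the case }p\ge4.
\]
The series can then be chosen to be a superposition.
\end{theorem}

The absence of any bound on the bicoherence is not an effect of heavy tails.

\begin{theorem}\label{smooth}
Let $B(\omega)=b(\omega)\sqrt{S(\omega_1)S(\omega_2)S(\omega_3)}$, where $b$ is a continuous symmetric function on $\Delta$. Then $(S,B)$ is realized by a Bernoulli shift with finite moments of all orders.
\end{theorem}

We now drop the assumption that a bispectrum exists.

\begin{theorem}\label{wold}
Let $A=\{S>0\}$ and $C:\Z^3\to\R$. The following are equivalent.
\begin{enumerate}
\item[(a)] Some Bernoulli shift with finite third absolute moment has spectrum $S$ and third order cumulants $C$.
\item[(b)] $C=\sum_n[g_n]$ for some $g_n\in\ell_A$ with $\sum_n\|g_n\|_3^3<\infty$.
\item[(c)] Some superposition has the properties in (a).
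\end{enumerate}
Every Bernoulli shift with finite third absolute moment has the same second and third order cumulants as a superposition. If the former is causal, the latter can be chosen with causal filters.
\end{theorem}

\begin{corollary}\label{none}
If $S>0$ a.e., then there is a superposition with finite third absolute moment and spectrum $S$ which has no bispectrum.
\end{corollary}

\begin{theorem}\label{odd}
Theorems \ref{main} and \ref{moments} hold for the polyspectrum of any odd order $m\ge3$. The moment order $3$ is replaced by $m$, the exponent $3/2$ by $m/2$, and the threshold $4$ by $2m-2$, while $K$ depends on $m$. In Theorem \ref{main} the realizations can be chosen so that all cumulants of orders $3,\dots,m-1$ vanish.
\end{theorem}

Theorems \ref{main} and \ref{wold} both fail in order four. For the first, the inequality $\cum_4(X(0))\ge-2(\var X(0))^2$ is an extra restriction. For the second, take a serially correlated Bernoulli shift with values $\pm1$. A superposition with the same moments up to order four would also have values $\pm1$. A sum of two independent nonconstant variables takes at least three values, so this superposition would reduce to one term $g_n(k)Z_n(t-k)$ and would be uncorrelated.

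\section{Proofs and preliminary lemmas}\label{proofs}

\begin{proof}[Proof of Lemma \ref{super}]
Rosenthal's inequality \cite{Ro} states that independent zero mean variables $\xi_j$ satisfy
\[
\E\Bigl|\sum\xi_j\Bigr|^p\le K_p\Bigl(\bigl(\sum\E\xi_j^2\bigr)^{p/2}+\sum\E|\xi_j|^p\Bigr).
\]
Applied to the terms $g_n(k)Z_n(t-k)$, it gives the bound and shows that the double series converges in $L^p$. Cumulants of order at most $p$ are continuous under this convergence and additive over independent terms. The case $m=p=2$ gives the spectrum.
\end{proof}

From now on $m\ge3$ is odd, $m\le p<\infty$, and $K$ denotes constants depending only on $m$ and $p$. A reader interested only in bispectra may put $m=3$. We fix $A=-A$ and remove a null set from it so that $A\subset A^*$.

Let $L_A$ be the real Banach space of symmetric functions in $L^1(\Delta)$ which vanish a.e.\ outside $\Delta(A)$. Let $\Sym B$ be the average of the $2\cdot m!$ functions obtained from $B(\omega)$ and $\overline{B(-\omega)}$ by permuting the coordinates. Let $\Pi$ be the operator on $\ell^2$ which multiplies Fourier transforms by $1_A$. The Dirichlet kernel $D_N(\omega)=\sum_{k=1}^Ne^{-ik\omega}$ satisfies
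\begin{equation}\label{dir}
\|D_N\|_r\le K_rN^{1-1/r},\qquad 1<r<\infty.
\end{equation}

Let $\C_p(A)$ be the set of the sequences
\begin{equation}\label{rep}
C=\sum_n\lambda_n[g_n],\qquad\lambda_n\ge0,\quad g_n\in\ell_A,
\end{equation}
for which the \emph{weight} $\sum_n\lambda_n(\|g_n\|_2^2+\|g_n\|_p^p)$ is finite. Let $\|C\|_{p,A}$ be the infimum of the weights of all such representations. Since $m$ is odd, $[-g]=-[g]$, so $\C_p(A)$ is a real linear space. By \eqref{young} we have $\sup|C|\le\|C\|_{p,A}$. The space is complete, because the representations of the terms of an absolutely convergent series can be concatenated.

The term $\lambda[g]$ is unchanged when $(\lambda,g)$ is replaced by $(s^{-m}\lambda,sg)$. Taking $s$ large in each term we obtain
\begin{equation}\label{scale}
\|C\|_{m,A}=\inf\Bigl\{\sum_n\|g_n\|_m^m:\ C=\sum_n[g_n],\ g_n\in\ell_A\Bigr\},
\end{equation}
and $\C_m(A)$ consists of the sequences for which the right side is finite.

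Our first aim is to show that $\C_p(A)$ contains $\check B$ for every $B$ allowed by the theorems. We begin by cutting a stationary series into filters.

\begin{lemma}\label{window}
Let $W$ be a time series with $\E|W(0)|^p<\infty$, and let $W_N$ be the random sequence $W1_{\{1,\dots,N\}}$. Suppose that
\begin{enumerate}
\item[(a)] $\E\prod_{j=1}^mW(t_j)=\check B(t)$ for some $B\in L_A$;
\item[(b)] $\E\|W_N-\Pi W_N\|_p^p=o(N)$.
\end{enumerate}
Then for every $\epsilon>0$ there is a finite sum $\sum\lambda_nB_{g_n}$, with $\lambda_n\ge0$ and $g_n\in\ell_A$, which is within $\epsilon$ of $B$ in $L^1$ and has weight at most $\E W(0)^2+\E|W(0)|^p+\epsilon$.
\end{lemma}

\begin{proof}
Put $\Phi_N(\omega)=N^{-1}\prod_jD_N(\omega_j)$. By \eqref{young} and \eqref{dir}, $\|\Phi_N\|_1\le K$. Also $\check\Phi_N(t)\to1$ for every $t$. Hence the convolution $B*\Phi_N$ on $\Delta$ tends to $B$ in $L^1$. Comparing Fourier coefficients and using (a), we get $N^{-1}\E B_{W_N}=B*\Phi_N$. The random filter $g=\Pi W_N\in\ell_A$ therefore satisfies
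\[
N^{-1}\E B_g=1_{\Delta(A)}\,(B*\Phi_N)\longrightarrow B\quad\text{in }L^1.
\]
Further, $N^{-1}\E\|g\|_2^2\le\E W(0)^2$, and $N^{-1}\E\|g\|_p^p\to\E|W(0)|^p$ by (b). The expectation of the random element $N^{-1}\bigl(B_g,\|g\|_2^2+\|g\|_p^p\bigr)$ of $L^1(\Delta)\times\R$ is in the closed convex hull of its values. For large $N$ this gives the required sum.
\end{proof}

We shall apply this to random waves whose frequencies form arithmetic progressions. A \emph{comb} is a pair $(P,w)$, where $P=(P_1,\dots,P_m)$ consists of trigonometric polynomials $P_j(\theta)=\sum_b\alpha_j(b)e^{ib\theta}$, and $w=w(x,h)$ is a complex function in $L^1(\Delta\times\T)$. Its \emph{cost} is $\|w\|_1\prod_j\|P_j\|_p$. Its \emph{teeth} are the pairs $(j,b)$ with $\alpha_j(b)\ne0$. The tooth $(j,b)$ \emph{lies in} $A$ if $w=0$ a.e.\ on the set $\{x_j+bh\notin A\}$. The comb is \emph{over} $A$ if all its teeth lie in $A$.

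Let $\Z_0^m=\{a\in\Z^m:\sum a_j=0\}$. For $a\in\Z_0^m$ put
\[
\alpha(a)=\prod_j\alpha_j(a_j),\qquad w^a(\omega)=\int_\T w(\omega-ah,h)\,dh.
\]
Thus $w^a$ is the density of the image of $w$ under $(x,h)\mapsto x+ah$. The \emph{function of the comb} is
\[
B_{P,w}=\sum_{a\in\Z_0^m}\alpha(a)\,w^a.
\]
For a comb over $A$, each $w^a$ with $\alpha(a)\ne0$ vanishes outside $\Delta(A)$. Conversely, every $f\in L^1(\Delta(A))$ is the function of a comb over $A$ of cost $\|f\|_1$: take $P_j=1$ and $w(x,h)=f(x)$.

\begin{lemma}\label{comb}
If $B\in L_A$, then $\check B\in\C_p(A)$ and $\|\check B\|_{p,A}\le K\|B\|_1$. If $B=\Sym B_{P,w}$ for a comb over $A$, then $\|\check B\|_{p,A}$ is at most $K$ times the cost of the comb.
\end{lemma}

\begin{proof}
Take a comb over $A$, normalized so that $\|w\|_1=\|P_j\|_p=1$. Let $(x,h)$ have density $|w|$, and let $\theta\in\T$ be uniform and independent of it. Given these, let $(\zeta_1,\dots,\zeta_m)$ be uniform among the tuples of unimodular numbers with product $w(x,h)/|w(x,h)|$. Put
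\[
V_j(t)=\zeta_je^{itx_j}P_j(\theta+th),\qquad W=\sum_{j=1}^m(V_j+\overline{V_j}).
\]
A time shift replaces $\theta$ by $\theta+h$ and $\zeta_j$ by $\zeta_je^{ix_j}$. Since $\sum x_j=0$, the series $W$ is stationary. Its marginal $L^p$ norm is at most $2m$.

Each term in the expansion of $W(t_1)\cdots W(t_m)$ contains a factor $\prod\zeta_j^{n_j}$ with $\sum|n_j|\le m$ and $\sum n_j$ odd. Its expectation vanishes unless all the $n_j$ are equal, that is, unless the term contains each $V_j$ once or each $\overline{V_j}$ once. Integration in $\theta$ gives $\E\prod_jV_j(t_j)=\check B_{P,w}(t)$. So condition (a) of Lemma \ref{window} holds with the function $2\cdot m!\,\Sym B_{P,w}$.

Next, $W$ is a sum of a fixed number of exponentials $e_\xi(t)=e^{it\xi}$ with bounded coefficients. Each frequency $\xi=\pm(x_j+bh)$ has an absolutely continuous law carried by $A$. With $r=p/(p-1)$ the Hausdorff--Young inequality gives
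\[
\bigl\|(I-\Pi)(e_\xi1_{\{1,\dots,N\}})\bigr\|_p\le\bigl\|1_{\T\setminus A}\,D_N(\cdot-\xi)\bigr\|_r=:N^{1/p}\gamma_N(\xi).
\]
The functions $\gamma_N$ are uniformly bounded by \eqref{dir}, and
\[
\int_A\gamma_N^r=\int_\T N^{1-r}|D_N(u)|^r\,|A\setminus(A-u)|\,du\longrightarrow0.
\]
Indeed, $N^{1-r}|D_N|^r$ is bounded in $L^1$ and tends to zero uniformly away from $u=0$, while $|A\setminus(A-u)|\to0$ as $u\to0$. Thus $\E\gamma_N(\xi)^p\to0$, which gives condition (b).

By Lemma \ref{window} and homogeneity, for every comb over $A$ the function $\Sym B_{P,w}$ is an $L^1$ limit of finite sums $\sum\lambda_nB_{g_n}$ whose weights are at most $K$ times the cost. In particular, any $B\in L_A$ is within $\|B\|_1/2$ of such a sum of weight at most $K\|B\|_1$. The remainder is again in $L_A$, and iteration proves the first statement. By that statement, convergence in $L_A$ implies convergence of the coefficient sequences in $\C_p(A)$. This proves the second.
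\end{proof}

Now we pass from $A^*$ to $A$. For $z\in A^*$ and $k\ge1$ let $\tau_k(z,d\eta)$ be the uniform distribution on $\{\eta:|\eta|<1/k,\ z+\eta\in A\}$. This set has positive measure by the definition of $A^*$. Put $e=(0,\dots,0,-1,1)$.

For $f\in L^1(\Delta(A^*))$ let $T_kf$ be the density of the image of the absolutely continuous measure $f(\omega)\,d\omega\,\tau_k(\omega_m,d\eta)$ under $(\omega,\eta)\mapsto\omega+\eta e$. Then $Q_kf=1_{\Delta(A^*)}T_kf$ defines a linear contraction of $L^1(\Delta(A^*))$. It moves the last frequency slightly, into $A$. The next lemma makes the same move with one tooth of a comb.

\begin{lemma}\label{tooth}
Let $(P,w)$ be a comb over $A^*$, and let $(m,c)$ be one of its teeth. There are combs $(P,w_k)$ over $A^*$, with $\|w_k\|_1\le\|w\|_1$, which have the following properties. The tooth $(m,c)$ lies in $A$, and so does every tooth which lay in $A$ for $(P,w)$. For every $a\in\Z_0^m$ with $\alpha(a)\neq0$, as $k\to\infty$,
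\[
\|w_k^a-w^a\|_1\to0\ \text{ if }a_m\ne c,\qquad\|w_k^a-Q_kw^a\|_1\to0\ \text{ if }a_m=c.
\]
\end{lemma}

\begin{proof}
Let $v_k$ be the density of the image of $w(x,h)\,dx\,dh\,\tau_k(x_m+ch,d\eta)$ under $(x,h,\eta)\mapsto(x+\eta e,h)$. Then $\|v_k\|_1\le\|w\|_1$, and for $(P,v_k)$ the tooth $(m,c)$ lies in $A$. If $a_m=c$ and $\alpha(a)\ne0$, then $v_k^a=T_kw^a$.

Let $a$ be any element of $\Z_0^m$ with $a_m\ne c$. The homomorphism $(x,h)\mapsto(x_m+ch,\,x+ah)$ maps $\Delta\times\T$ onto $\T\times\Delta$. Hence the image of $w$ has a density $F(z,\omega)$, which vanishes for $z\notin A^*$. We have
\[
w^a(\omega)=\int F(z,\omega)\,dz,\qquad v_k^a(\omega)=\iint F(z,\omega-\eta e)\,\tau_k(z,d\eta)\,dz.
\]
By continuity of translation in $L^1$ and dominated convergence,
\begin{equation}\label{marg}
\|v_k^a-w^a\|_1\le\int\sup_{|\eta|<1/k}\|F(z,\cdot-\eta e)-F(z,\cdot)\|_1\,dz\longrightarrow0.
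\end{equation}

Let $(j,b)$ be another tooth. Put $A'=A$ if it lies in $A$ for $(P,w)$, and $A'=A^*$ otherwise. Since $m\ge3$, there is $a\in\Z_0^m$ with $a_j=b$ and $a_m\ne c$. Apply \eqref{marg} with $|w|$ in place of $w$; the corresponding image density dominates $|v_k|$. It follows that the integral of $|v_k|$ over $\{x_j+bh\notin A'\}$ tends to zero.

Define $w_k$ by setting $v_k$ equal to zero on these finitely many sets. Then $\|w_k-v_k\|_1\to0$, and the teeth lie where required. Finally, if $\alpha(a)\ne0$, then $w_k^a$ vanishes outside $\Delta(A^*)$, so $T_k$ may be replaced by $Q_k$.
\end{proof}

For $f\in L^1(\Delta(A^*))$ let $\|f\|_*$ be the infimum of the total cost of finitely many combs over $A^*$ whose functions add up to $f$. This is a seminorm, and $\|f\|_*\le\|f\|_1$. The functions $Q_kf$ and $f$ may have disjoint supports, so there is in general no convergence in $L^1$. The number of moments enters in the following lemma.

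\begin{lemma}\label{weak}
If $p<2m-2$, then $Q_kf\to f$ weakly with respect to $\|\cdot\|_*$ for every $f\in L^1(\Delta(A^*))$.
\end{lemma}

\begin{proof}
Suppose not. Then there are $f$ with $\|f\|_1=1$, a linear functional $L$ with $|L(\cdot)|\le\|\cdot\|_*$, a number $\delta>0$ and an infinite set $\mathcal K$ such that
\[
\operatorname{Re}L(Q_kf-f)\ge\delta,\qquad k\in\mathcal K.
\]
Put $\epsilon=\delta/12$. For $n\ge1$ let
\[
P_1=\dots=P_{m-2}=\sum_{b=1}^ne^{ib\theta},\qquad P_{m-1}=\sum_{b=1}^{(m-1)n}e^{-ib\theta},\qquad P_m=\sum_{c=1}^n\sigma_ce^{ic\theta}.
\]
By Khinchine's inequality the signs $\sigma_c=\pm1$ can be chosen so that $\|P_m\|_p\le K\sqrt n$. Changing all of them if necessary, we may assume that $J=\{c:\sigma_c=1\}$ has at least $n/2$ elements. For each $c\in\{1,\dots,n\}$ there are exactly $n^{m-2}$ vectors $a\in\Z_0^m$ with $a_m=c$ and $\alpha(a)\ne0$, and for them $\alpha(a)=\sigma_c$. Only these $n^{m-1}$ vectors are considered below.

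Let $\rho$ be a probability density on $\T$. Put $w(x,h)=f(x)\rho(h)$ if $x_j+bh\in A^*$ for all teeth $(j,b)$, and $w(x,h)=0$ otherwise. Then $(P,w)$ is a comb over $A^*$ and $\|w\|_1\le1$. If $\rho$ is supported close enough to $0$, continuity of translation gives $\|w^a-f\|_1<\epsilon$ for all $a$.

Apply Lemma \ref{tooth} to the teeth $(m,c)$, $c\in J$, one after the other. At each step choose $k=k_c\in\mathcal K$ so large that the errors in that lemma are below $\epsilon/n$. Since the $Q_k$ are contractions, we arrive at a comb $(P,w')$ over $A^*$ with $\|w'\|_1\le1$ and
\[
\|(w')^a-f\|_1<2\epsilon\ \text{ if }a_m\notin J,\qquad\|(w')^a-Q_{k_c}f\|_1<2\epsilon\ \text{ if }a_m=c\in J.
\]
Consequently
\[
\operatorname{Re}L(B_{P,w'}-B_{P,w})\ge n^{m-1}(\delta/2-3\epsilon)=\delta n^{m-1}/4.
\]
The left side is at most the sum of the two costs, which by \eqref{dir} is at most
\[
Kn^{(m-1)(1-1/p)+1/2}.
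\]
Since $p<2m-2$, this exponent is smaller than $m-1$. For large $n$ we have a contradiction.
\end{proof}

\begin{lemma}\label{closed}
If $p<2m-2$ and $B\in L_{A^*}$, then $\check B\in\C_p(A)$ and $\|\check B\|_{p,A}\le K\|B\|_1$.
\end{lemma}

\begin{proof}
In the situation of Lemma \ref{tooth}, $B_{P,w_k}\to B_{P,w}$ weakly by Lemma \ref{weak}. By the Hahn--Banach theorem, suitable convex combinations $w'$ of the $w_k$ make $\|B_{P,w'}-B_{P,w}\|_*$ arbitrarily small. They inherit the bound on $\|w_k\|_1$ and the positions of the teeth. The seminorm is invariant under permutations of the coordinates, so the same can be done with any tooth.

Treating the teeth in turn, we see that the function of a comb over $A^*$ is the sum of two terms. One is the function of a comb over $A$ of no larger cost. The other is a finite sum of functions of combs over $A^*$ of arbitrarily small total cost.

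Start from $B$, which is the function of a comb of cost $\|B\|_1$, and iterate. We get $B=F_1+\dots+F_l+R_l$ for every $l$. Here $F_l$ comes from finitely many combs over $A$ of total cost at most $2^{1-l}\|B\|_1$, and $R_l$ from finitely many combs over $A^*$ of total cost at most $2^{-l}\|B\|_1$. Apply $\Sym$ and take Fourier coefficients. By Lemma \ref{comb} for $A$, the terms coming from the $F_l$ form an absolutely convergent series in $\C_p(A)$, of norm at most $K\|B\|_1$. By Lemma \ref{comb} for $A^*$, the term coming from $R_l$ tends to zero uniformly. So the sum of the series is $\check B$.
\end{proof}

Our second aim is to fit the filters under a given spectrum.

\begin{lemma}\label{polar}
Let $\Psi$ be a bounded symmetric $m$-linear map from a real Banach space into $\ell^\infty(\Z^m)$, and write $\Psi(v)=\Psi(v,\dots,v)$. If $v$ is in the closure of a linear subspace $D$, then $\Psi(v)=\sum_l\Psi(d_l)$ for some $d_l\in D$ with $\sum_l\|d_l\|^m\le K\|v\|^m$.
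\end{lemma}

\begin{proof}
Write $v=\sum_l\beta_lv_l$ with unit vectors $v_l\in D$ and $\sum|\beta_l|\le2\|v\|$. Expand $\Psi(v)$ multilinearly, and apply to each term the polarization identity
\begin{equation}\label{pol}
\Psi(v_1,\dots,v_m)=\frac1{2^mm!}\sum_{\sigma\in\{\pm1\}^m}\sigma_1\cdots\sigma_m\,\Psi(\sigma_1v_1+\dots+\sigma_mv_m).
\end{equation}
Since $m$ is odd, every real coefficient can be absorbed into the argument of $\Psi$.
\end{proof}

We use Kolmogorov's theorem in the following form, see \cite[Chapter XII]{Doob}. A nonzero time series with spectrum $S$ is purely nondeterministic if and only if $\log S\in L^1(\T)$. In that case $S=|\hat\varphi|^2$ for a real $\varphi\in\ell^2$ which vanishes on the negative integers. By the zero-one law, a causal series of finite variance is purely nondeterministic.

\begin{lemma}\label{fit}
Let $S$ be as in Section \ref{results}, let $A=\{S>0\}$, and let $C\in\C_m(A)$. There is a superposition $X$ with spectrum $S$, with zero cumulants of orders $3,\dots,m-1$, with cumulants $C$ of order $m$, and with
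\[
\E|X(0)|^m\le K\bigl(\|S\|_1^{m/2}+\|C\|_{m,A}\bigr).
\]
It can be chosen reversible if $C(-t)=C(t)$ for all $t$, and with causal filters if $\log S\in L^1(\T)$. Both can be achieved if $C(-t)=C(t)$ and $S$ is as in Theorem \ref{main}(iii).
\end{lemma}

\begin{proof}
First we construct the noise. For $0<\sigma\le1$ there is a zero mean variable $Z$ with all moments finite and
\begin{equation}\label{noise}
\var Z=\sigma^2,\quad\cum_k(Z)=0\ \ (2<k<m),\quad\cum_m(Z)=1,\quad\E|Z|^m\le K.
\end{equation}
To see this, let $s\ge1$, and let $U$ be $s$ times a centred Poisson variable with parameter $s^{-m}$. Then $\cum_k(U)=s^{k-m}$ for $k\ge2$, and $\E|U|^m\le K$. We take $Z=U+V$ with an independent $V$ whose first $m$ cumulants are
\[
0,\ \sigma^2-s^{2-m},\ -s^{3-m},\ \dots,\ -s^{-1},\ 0.
\]
As $s\to\infty$, the corresponding moments tend to those of $N(0,\sigma^2)$. The moments of orders $0,\dots,m$ of a polynomial of degree at most $m$ on $[-1,1]$ can be prescribed freely. So for large $s$ we obtain a density for $V$ by adding a small polynomial on $[-1,1]$ to the normal density. This also gives $\E|V|^m\le K$.

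Take $\varphi\in\ell_A$ with $0<|\hat\varphi|^2\le S$ a.e.\ on $A$, for instance $\hat\varphi=\sqrt S$. The linear span $D$ of its translates is dense in $\ell_A$, since $\hat g\overline{\hat\varphi}=0$ for any $g$ orthogonal to $D$. It is then dense in the $\ell^m$ norm too. By \eqref{scale} and Lemma \ref{polar}, applied to $g\mapsto[g]$ on $\ell^m$,
\[
C=\sum_{n\ge1}[g_n],\qquad g_n\in D,\qquad\sum_n\|g_n\|_m^m\le K\|C\|_{m,A}.
\]
Each $|\hat g_n|^2$ is bounded by a multiple of $S$. Choose $\sigma_n\in(0,1]$ so small that
\[
S_0=S-\sum_n\sigma_n^2|\hat g_n|^2\ge S/2.
\]
Let the $Z_n$ be independent i.i.d.\ sequences satisfying \eqref{noise} with $\sigma=\sigma_n$. Let $G$ be an independent Gaussian linear series with spectrum $S_0$. By Lemma \ref{super}, $X=G+\sum_ng_n*Z_n$ has the required spectrum, cumulants and moment bound.

If $C(-t)=C(t)$, replace each $g_n$ by the two filters $2^{-1/m}g_n(k)$ and $2^{-1/m}g_n(-k)$ before choosing the $\sigma_n$, and give their noises the same law. This leaves $C$ unchanged. Time reversal exchanges the laws of the two components, and $G$ is reversible. So $X$ is reversible.

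If $\log S\in L^1(\T)$, take $\varphi$ from Kolmogorov's theorem. Then each $g_n$ becomes causal after a shift, which does not change the law of $X$. Since $S/2\le S_0\le S$, the filter of $G$ can be taken causal as well.

In the last case take $\varphi=q$. The $g_n$ and their reflections then have finite support, so both modifications can be made.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main}, \ref{moments} and \ref{odd}]
We treat all odd $m$ together, starting with necessity. Let $X$ have spectrum $S$, with $A=\{S>0\}$, and polyspectrum $B$ of order $m$. Fix $t\in\Z^m$. There is a polynomial $R$ of degree $m-1$ in $X(t_2),\dots,X(t_m)$ such that $\cum(Y,X(t_2),\dots,X(t_m))=\E(YR)$ for all $Y\in L^m$. For $\psi(\omega)=\sum\psi_ke^{ik\omega}$ with $\sum|\psi_k|<\infty$ put $Y_\psi=\sum\psi_kX(t_1+k)$. Then
\[
\int_\Delta e^{it\cdot\omega}\psi(\omega_1)B(\omega)\,d\omega=\E(Y_\psi R),\qquad\E|Y_\psi|^2=\int_\T|\psi|^2S.
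\]
Take a smooth $\psi$ whose zero set is $A^*$. Then $Y_\psi=0$ for every $t$, so $\psi(\omega_1)B(\omega)=0$ a.e. By symmetry $B\in L_{A^*}$.

If $\E|X(0)|^{2m-2}<\infty$, then $R\in L^2$. Let $\psi$ run through the Fej\'er means of $1_{\T\setminus A}$. They converge boundedly a.e., so $Y_\psi\to0$ in $L^2$. Hence $1_{\T\setminus A}(\omega_1)B(\omega)=0$ a.e., and $B\in L_A$.

For a symmetric $B$, the identity $\check B(-t)=\check B(t)$ is equivalent to $B$ being a.e.\ real. This gives the necessity in (i). The necessity in (ii) follows from Kolmogorov's theorem.

We turn to sufficiency. Since $m<2m-2$, Lemma \ref{closed} applies with $p=m$. Together with Lemma \ref{fit} it gives all the existence statements of Theorem \ref{main}, and the last statement of Theorem \ref{odd}.

Under the conditions of Theorem \ref{moments} we have $\check B\in\C_p(A)$, by Lemma \ref{closed} if $p<2m-2$ and by Lemma \ref{comb} otherwise. Take a representation \eqref{rep}, and split its terms so that $\lambda_n\le1$. Let $Z_n(t)$ be centred Poisson with parameter $\lambda_n$. All its cumulants of order at least two equal $\lambda_n$, and $\E|Z_n(0)|^p\le K\lambda_n$. By Lemma \ref{super}, $\sum g_n*Z_n$ has a finite absolute moment of order $p$, polyspectrum $B$, and a spectrum vanishing outside $A$. It remains to add an independent Gaussian series with spectrum $1_A$.
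\end{proof}

In the rest of the paper $m=p=3$.

\begin{proof}[Proof of Corollary \ref{irrev}]
If $B$ is not real, every realization is irreversible. Otherwise let $X$ be a reversible superposition realizing $(S/2,B)$. Let $Y=g*Z$ be independent of $X$, where $Z(t)=\pm1$ with equal probabilities and $\hat g(\omega)=\sqrt{S(\omega)/2}\,e^{i\sin\omega}$. Then $X+Y$ realizes $(S,B)$.

Suppose that $X+Y$ is reversible. Characteristic functions do not vanish near the origin, so after division by those of $X$ the characteristic functions of $Y$ are invariant under time reversal near the origin. Hence the fourth order polyspectrum $-2\prod_{j=1}^4\hat g(\omega_j)$ of $Y$ is real. But it is nonzero on $\Delta_4\cap A^4$, which has measure $\int(1_A*1_A)^2>0$. Its phase is $\sum_j\sin\omega_j$ modulo $\pi$, and this nonconstant analytic function on $\Delta_4$ lies in $\pi\Z$ only on a null set. This is a contradiction.
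\end{proof}

\begin{proof}[Proof of Corollary \ref{none}]
By Lemma \ref{fit} it suffices to find an element of $\C_3(\T)$ which is not of the form $\check B$ with $B\in L_\T$. If there were none, then $B\mapsto\check B$ would be a bounded bijection from $L_\T$ to $\C_3(\T)$, by Lemma \ref{comb}. Its inverse would also be bounded.

Take $A$ and $B$ from Example \ref{cantor}. By Lemma \ref{closed}, $\check B=\sum[g_n]$ with $g_n\in\ell_A$, and the series converges in $\C_3(\T)$. So $\sum B_{g_n}$ would converge to $B$ in $L^1$. This is impossible, since every $B_{g_n}$ vanishes a.e.\ where $B=1$.
\end{proof}

For the last two theorems we quote some facts on Wiener chaos. Let the $\varepsilon(t)$ be i.i.d.\ standard normal. For a function $Y\in L^2$ of this sequence, let $Y(t)$ be its shifts and $Y=\sum_nJ_nY$ its chaos expansion. For a vector $u$ of frequencies let $\Sigma u$ be the sum of its coordinates.

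\begin{lemma}\label{chaos}
\begin{enumerate}
\item[(a)] (\cite[Chapter 5]{Ja}) If $Y=\sum_{k\le n}J_kY$ and $r\ge2$, then $\|Y\|_r\le(r-1)^{n/2}\|Y\|_2$.
\item[(b)] (\cite[Chapter III]{St}) If $Y\in L^3$, then $s\mapsto\Gamma_sY=\sum_ne^{-ns}J_nY$, as a function with values in $L^3$, is continuous on $[0,\infty)$ and real analytic on $(0,\infty)$.
\item[(c)] (\cite{Ma}, see also \cite{Te}) The real variables in the chaos of order $n\ge1$ are the Wiener--It\^o integrals $I_n(f)$, where $f\in L^2(\T^n)$ is permutation invariant and $f(-u)=\overline{f(u)}$. We have $\E I_n(f)^2=n!\|f\|_2^2$, and a shift by $t$ multiplies $f$ by $e^{it\Sigma u}$. If $k=\alpha+\beta$, $l=\beta+\gamma$ and $n=\gamma+\alpha$ with integers $\alpha,\beta,\gamma\ge0$, then
\begin{multline}\label{diagram}
\E\bigl(I_k(f_1)I_l(f_2)I_n(f_3)\bigr)\\
=\frac{k!\,l!\,n!}{\alpha!\,\beta!\,\gamma!}\int f_1(u,v)f_2(-v,y)f_3(-y,-u)\,du\,dv\,dy,
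\end{multline}
where $(u,v,y)\in\T^\alpha\times\T^\beta\times\T^\gamma$. If there are no such integers, the expectation is zero.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{smooth}]
Write $b=b_0+b_1$, where $b_0$ is a symmetric trigonometric polynomial and $\sup|b_1|\le1/3$. The identity \eqref{pol}, applied to unit impulses, shows that $b_0$ is a finite sum $\sum B_{q_n}$ with real $q_n$ of finite support. Take the filters with transforms $\sqrt S\,\hat q_n$, and noises \eqref{noise} with small variances. Their superposition $Y_0$ has all moments finite, spectrum at most $S/4$, and bispectrum $b_0\prod_j\sqrt{S(\omega_j)}$.

Independently of $Y_0$, let $Y_1=I_1(\frac12\sqrt S)$ and $Y_2=I_2(f)$ be built from one Gaussian sequence, where
\[
f(u_1,u_2)=\tfrac23\sqrt{S(u_1+u_2)}\;b_1(-u_1,-u_2,u_1+u_2).
\]
Let $Y_2'$ be a copy of $Y_2$ independent of all these. The spectrum of $Y_1+Y_2-Y_2'$ is at most $(\frac14+\frac{16}{81})S\le S/2$.

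In its third moments the terms of odd total order vanish, and the terms cubic in $Y_2$ and in $Y_2'$ cancel. By \eqref{diagram}, each of the three terms with two factors $Y_1$ and one factor $Y_2$ contributes $\frac13b_1\prod_j\sqrt{S(\omega_j)}$ to the bispectrum. So $Y_0+Y_1+Y_2-Y_2'$ has bispectrum $B$ and all moments finite. An independent Gaussian series raises its spectrum to $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wold}]
By \eqref{scale}, condition (b) says that $C\in\C_3(A)$. So (b) implies (c) by Lemma \ref{fit}, and clearly (c) implies (a).

Let $X$ be a nonzero Bernoulli shift with finite third absolute moment. Every distribution on a Polish space is an image of the normal distribution, so we may assume that the $\varepsilon(t)$ are standard normal. By Lemma \ref{chaos}(c) each chaos component of $X$ has a spectrum $S_n$. The components are uncorrelated, so $X$ has the spectrum $S=\sum_{n\ge1}S_n$. We show that its third order cumulants belong to $\C_3(A)$, where $A=\{S>0\}$. This proves that (a) implies (b). With Lemma \ref{fit} and Kolmogorov's theorem it also proves the last two statements.

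Let $D$ be the linear space of the real variables $W$ which are finite sums of chaos components of positive order, and for which $W(t)$ has a bounded spectrum $S_W$ vanishing outside $A$.

\emph{Step 1: $X(0)$ is in the $L^3$ closure of $D$.} Filtering $J_nX$ by the indicator of $\{S_n\le M\}$ gives an element of $D$ in the same chaos. As $M\to\infty$ it tends to $J_nX(0)$ in $L^2$, hence in $L^3$ by Lemma \ref{chaos}(a).

Now let $Y\in L^{3/2}$ annihilate $D$. Then it annihilates every $J_nX(0)$. For $s>\frac12\log2$ the series defining $\Gamma_sX(0)$ converges in $L^3$, by Lemma \ref{chaos}(a). Hence $\E(Y\,\Gamma_sX(0))=0$ for these $s$. By Lemma \ref{chaos}(b) the same holds for all $s\ge0$. Thus $\E(YX(0))=0$, and the Hahn--Banach theorem gives the claim.

\emph{Step 2: every $W\in D$ has a bispectrum $B_W\in L_A$.} The integrand in \eqref{diagram} is integrable by the Cauchy--Schwarz inequality. Shifting the three variables by $t_1,t_2,t_3$ multiplies it by $e^{it\cdot\omega}$, where
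\[
\omega=(\Sigma u+\Sigma v,\ \Sigma y-\Sigma v,\ -\Sigma y-\Sigma u).
\]
Since $k,l,n\ge1$, at least two of $\alpha,\beta,\gamma$ are positive. So $(u,v,y)\mapsto\omega$ is a homomorphism onto $\Delta$, and it carries the integrand to an integrable density. Summing over the finitely many components of $W$, we obtain a bispectrum $B_W$. As $W$ has a finite fourth moment, the necessity part of Theorem \ref{moments} gives $B_W\in L_A$.

\emph{Step 3: $\|\check B_W\|_{3,A}\le\E|W|^3$ for $W\in D$.} We check condition (b) of Lemma \ref{window}. The sequence $r=W_N-\Pi W_N$ is given by $r(t)=\sum_{k=1}^N\chi(t-k)W(k)$, where $\hat\chi=1_{\T\setminus A}$. Hence $\E r(t)^2\le\|S_W\|_\infty$. By Fej\'er's theorem,
\[
\sum_t\E r(t)^2=\int_{\T\setminus A}S_W*|D_N|^2=o(N).
\]
Lemma \ref{chaos}(a) now gives $\E|r(t)|^3\le K_W\E r(t)^2$ with a constant depending only on $W$. So $\E\|r\|_3^3=o(N)$. Lemmas \ref{window} and \ref{comb} yield $\|\check B_W\|_{3,A}\le\E W^2+\E|W|^3$. Apply this to $sW$, divide by $s^3$, and let $s\to\infty$.

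Finally, apply Lemma \ref{polar} on $L^3$ to the map which sends $Y$ to the sequence $\E(Y(t_1)Y(t_2)Y(t_3))$. By Steps 1 and 2, the third order cumulants of $X$ equal $\sum_l\check B_{W_l}$, where $W_l\in D$ and $\sum_l\E|W_l|^3<\infty$. By Step 3 this series converges in $\C_3(A)$.
\end{proof}

\end{document}
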